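\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Kt}{\widetilde K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Multicalibration Convergence Without Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration error of a classifier depends on the sign of its score. Dimension-free generalization bounds for kernel machines control Lipschitz functions of the score, and reach its sign only through a margin term. We show that regularized logistic regression needs no such term. For every bounded kernel with an intercept and every distribution, the training confusion tables of the learned classifier converge to the true ones, on all groups at once, at rate $\widetilde O(1/(\lambda\sqrt n))$. Here $\lambda$ is the regularization parameter, and the class may have infinite VC dimension. The resulting multicalibration sample complexity is optimal up to logarithmic factors. For general normalized kernels we identify a single parameter that decides whether convergence holds and, at fixed $\lambda$, determines the rate. The upper bound extends to mean-field two-layer ReLU networks when labels are noisy. In contrast, the hinge-loss RBF SVM admits no such dimension-free bound.
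\end{abstract}

\section{Introduction}

A fairness audit asks, for each population group and each predicted label, how often the prediction is right. Multicalibration error \cite{hkrr} records these quantities. We study whether their values on the training data can be trusted.

Shabat et al.\ \cite{shabat} show that they can when the predictor class has finite VC dimension. Rosenberg et al.\ \cite{rosenberg} derive such guarantees from sample complexity bounds for Empirical Risk Minimization (ERM). Their aim is to reach models for which VC dimension is uninformative, namely Radial Basis Function (RBF) kernel machines and ReLU networks. They report that convergence in experiments does not follow the architecture dependence of their bounds, and they ask for sharp lower bounds.

There is an obstacle to this program. Rademacher complexity and uniform stability control Lipschitz functions of a real-valued score, whereas a predicted label is the sign of the score. The kernel class in \cite{rosenberg} requires every score to have magnitude at least one, a condition that a trained classifier need not meet. Without it, uniform convergence fails: an RBF function of arbitrarily small norm can take any prescribed signs on a finite set. Margin bounds therefore charge for all examples whose score is near zero, and these may be the whole population.

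We show that, for the logistic loss, training supplies the margin that is needed. One example moves the score by $O(1/(\lambda n))$. We prove that the randomness of the whole sample spreads any score near zero over a range of about $1/\sqrt n$. Few scores therefore lie close enough to zero for one example to decide their sign. Our contributions are as follows.

\begin{enumerate}
\item We prove a two-sided, distribution-free generalization bound for the predicted labels of kernel logistic regression, simultaneously on all groups. It has no margin term, and with an intercept it has no dimension term (Theorem~\ref{thm:main}). To our knowledge this is new even for the classification error on a single group.
\item We obtain the same dependence on $n$ for two-layer networks that learn their features in the mean-field regime, provided that labels are noisy (Theorem~\ref{thm:net}).
\item We prove matching lower bounds. At fixed $\lambda$, one parameter determines the rate for every normalized kernel (Theorem~\ref{thm:every}). The joint dependence on regularization, category frequency, accuracy and confidence is also optimal (Theorem~\ref{thm:tight}).
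\item We show that the loss matters. The hinge-loss RBF SVM can have zero empirical and constant true calibration error at every large sample size (Theorem~\ref{thm:svm}).
\end{enumerate}

\section{Background}\label{sec:background}

Examples $z=(x,y)$ lie in $\X\times\{\pm1\}$. The sample $S=(Z_1,\dots,Z_n)$, with $n\ge3$, is drawn i.i.d.\ from $P$, and $P_n$ is its empirical measure. We write $PV$ for the integral of $V$ against $P$. A score $f$ defines the predictor $h=\sgn f$, with $\sgn0=-1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. All functions are assumed measurable and all Hilbert spaces separable.

Let $\G$ be a finite family of possibly overlapping groups $\g\subseteq\X$. A \emph{category} is a pair $(\g,\hat y)$ of a group and a predicted label.

\begin{definition}[Calibration Error]
The true calibration error of $h$ on a category is
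\[
\mathrm c(h,\g,\hat y)=\E_{(X,Y)\sim P}[\,\hat y-Y\mid X\in\g,\ h(X)=\hat y\,].
\]
The empirical calibration error $\hat{\mathrm c}(h,\g,\hat y)$ is the same quantity under $P_n$.
\end{definition}

\begin{definition}[Sample Complexity]
Let a learner output $h_S$ on the sample $S$. Its sample complexity $m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)$, for parameters in $(0,1]$, is the least $n_0$ such that the following holds for all $n\ge n_0$ and all $P$. With probability at least $1-\delta$, we have $|\mathrm c(h_S,\g,\hat y)-\hat{\mathrm c}(h_S,\g,\hat y)|\le\epsilon$ for every category with $P(\g)\ge\gamma$ and $P(h_S=\hat y\mid\g)\ge\psi$.
\end{definition}

The same sample is used for training and for the audit. We control the largest error in any group's confusion table,
\[
\Gap(S)=\max_{\g\in\G}\ \max_{\hat y,y\in\{\pm1\}}\big|(P_n-P)\{X\in\g,\ h_S(X)=\hat y,\ Y=y\}\big|.
\]

Let $K(x,x')=\ip{\phi(x)}{\phi(x')}$ be a kernel with $K(x,x)\le1$, and let $\lambda\in(0,1]$. \emph{Kernel logistic regression} outputs $f_S=\ip{w}{\phi(\cdot)}$, where $w$ minimizes
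\begin{equation}\label{eq:klr}
P_n\log\big(1+e^{-y\ip{w}{\phi(x)}}\big)+\tfrac\lambda2\|w\|^2 .
\end{equation}

\begin{definition}[Spread]
The spread of $K$ is
\[
D(K)=\sup_Q\Big(\iint K(x,x')^2\,dQ(x)\,dQ(x')\Big)^{-1}\in[1,\infty],
\]
where $Q$ ranges over probability measures on $\X$.
\end{definition}

The double integral is the frame potential that appears in Welch's bound \cite{welch}. For unit feature vectors, the spread measures how many of them can be nearly orthogonal.

\section{Relating Calibration and Regularized ERM}\label{sec:main}

Our main theorem bounds the gap by the spread alone.

\begin{theorem}\label{thm:main}
For every $K$, $\lambda$, $\G$ and $P$, kernel logistic regression satisfies
\[
\E\Gap(S)\le\frac{C\sqrt{D(K)}\,\log^2n\,\log(n|\G|)}{\lambda\sqrt n}.
\]
Consequently, up to factors polylogarithmic in $|\G|$ and in the displayed quantity,
\[
m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)=\widetilde O\Big(\frac{D(K)}{(\lambda\gamma\psi\epsilon\delta)^2}\Big).
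\]
\end{theorem}

The first half of the proof shows that the learned score cannot concentrate at zero.

\begin{theorem}\label{thm:anti}
In the same setting, let $X$ be a fresh example. For every $t\ge0$,
\[
\Pr\big[|f_S(X)|\le t\big]\le C\sqrt{D(K)}\,\log n\,\Big(t\sqrt n+\frac1{\lambda\sqrt n}\Big).
\]
\end{theorem}

\noindent\textbf{Proof Ideas:} The curvature of the logistic loss is bounded by its slope. This lets us write down a bounded reweighting of the data that pushes the score at a given point in a known direction. A reweighting of relative size $1/\sqrt n$ is comparable to sampling noise, and a discrete integration by parts turns this into Theorem~\ref{thm:anti}. For Theorem~\ref{thm:main}, we split the sign function into analytic pieces, one for each distance from zero. A piece at distance $t$ has slope $1/t$ but affects a mass proportional to $t$. We show that these factors cancel, even in high moments, by extending the learner to complex sample weights and applying Cauchy's estimate. The full proofs are in Appendices~\ref{app:main} and~\ref{app:regular}.

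\medskip
Replacing one example moves $f_S$ by at most $2/(\lambda n)$. By Theorem~\ref{thm:anti}, it changes the label of a fresh point with probability $\widetilde O(\sqrt{D(K)}/(\lambda\sqrt n))$. Thus the classifier itself, and not only its score, is stable for every distribution.

\subsection{Illustrative Examples}

\subsubsection{Scenario 1: Any Kernel With an Intercept}

Adding a regularized intercept to a kernel $K_0$ with $K_0(x,x)\le1$ gives $K=(1+K_0)/2$. Then $\iint K^2\ge(\iint K)^2\ge1/4$, so $D(K)\le4$. The rate is $\widetilde O(1/(\lambda\sqrt n))$ whatever $K_0$ is. This covers RBF kernels, linear models in any dimension, and a logistic head on fixed network features. The gap vanishes even when $\lambda$ tends to zero almost as fast as $n^{-1/2}$.

\subsubsection{Scenario 2: Kernels Without an Intercept}

The RBF kernel $e^{-\|x-x'\|^2}$ on a set of diameter $r$ has $D(K)\le e^{2r^2}$, in any dimension. On all of $\R^d$ its spread is infinite. The linear kernel on the unit sphere of $\R^d$ has spread $d$, which equals the VC dimension.

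\subsubsection{Scenario 3: Two-Layer ReLU Networks}

Let $\sigma_\theta:\X\to[-1,1]$ be any family of neurons, for example $\pm\max(0,\ip\theta x)$ with $\theta$ and $x$ in the unit ball. A mean-field network is
\[
f(x)=b+B\int\sigma_\theta(x)\,dq(\theta),
\]
where $B\ge1$ is fixed, while the intercept $b$ and the neuron distribution $q$ are trained. Given a prior $q_0$, the learner minimizes
\begin{equation}\label{eq:net}
P_n\log\big(1+e^{-yf(x)}\big)+\lambda\big(b^2+2B^2\,\mathrm{KL}(q\,\|\,q_0)\big).
\end{equation}
Objectives of this form model noisy gradient descent on wide networks \cite{mmn,nws}. Let
\[
\nu=\E\big[P(Y=1\mid X)\,P(Y=-1\mid X)\big],
\]
which is at least half the Bayes error.

\begin{theorem}\label{thm:net}
For every family of neurons, every $q_0$, $B$ and $\G$, and every $P$ with $\nu>0$, the minimizer of \eqref{eq:net} satisfies
\[
\E\Gap(S)\le\frac{C\log n\,\log(n|\G|)}{\nu\lambda^3\sqrt n}.
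\]
\end{theorem}

The bound depends neither on the input dimension nor on the capacity of the neuron family.

\section{Evaluating the Bounds}\label{sec:lower}

We test Theorem~\ref{thm:main} against three questions. The proofs are in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Q1.} \textit{Is the spread the right measure of a kernel?}

It is, for each kernel separately.

\begin{theorem}\label{thm:every}
Let $K$ be any kernel with $K(x,x)=1$ for all $x$, let $\G=\{\X\}$, and let $n\ge n_0(\lambda)$. There is a distribution on which kernel logistic regression has
\[
\E\Gap(S)\ge c\,\min\Big\{1,\ \frac{\lambda^2}{\log n}\sqrt{\frac{D(K)}n}\Big\}.
\]
\end{theorem}

At fixed $\lambda$, the worst-case gap is therefore $\min\{1,\sqrt{D(K)/n}\}$ up to logarithmic factors. Distribution-free convergence holds if and only if $D(K)<\infty$. For the RBF kernel on $\R^d$, it holds with an intercept and fails without one.

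\medskip\noindent\textbf{Q2.} \textit{Is the dependence on the other parameters necessary?}

For VC classes, the sample complexity is linear in $1/\gamma$ and logarithmic in $1/\delta$ \cite{shabat}. Neither feature survives here.

\begin{theorem}\label{thm:tight}
Let $\gamma,\psi\le1/2$, let $\epsilon,\delta\le c$, and suppose $\lambda\log(1/(\lambda\gamma\psi\epsilon\delta))\le c$. There are a kernel with $D(K)\le8$ and a family of $O(1/(\gamma\psi\epsilon))$ groups for which kernel logistic regression has
\[
m^{\mathrm{mc}}(\epsilon,\delta,\gamma,\psi)\ge\frac c{(\lambda\gamma\psi\epsilon\delta)^2}.
\]
\end{theorem}

\noindent\textbf{Q3.} \textit{Does the same guarantee hold for the SVM?}

It does not. The SVM minimizes \eqref{eq:klr} with the hinge loss $\max(0,1-yf(x))$ in place of the logistic loss.

\begin{theorem}\label{thm:svm}
Let $K(x,x')=(1+e^{-\|x-x'\|^2})/2$ and fix $\lambda\le1/50$. For each $n$ there is a distribution on the ball of radius $\sqrt{\log3}$ in $\R^{2n^3}$ such that, with probability $1-o(1)$, the following holds. The SVM classifies its whole training set correctly, so $\hat{\mathrm c}=0$. The category $(\X,-1)$ has mass $2/3-o(1)$ and true calibration error $-1/2+o(1)$.
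\end{theorem}

The two losses obey the same uniform stability and Rademacher bounds, up to constants, so those bounds cannot explain the difference. The kink of the hinge holds some scores at exactly $\pm1$, and this can hold other scores next to zero despite sampling noise.

\section{Related Work}

\subsection{ERM Learning}

Margin bounds compare the true error with the fraction of training examples that have small or negative margin \cite{kp,gkl}. Uniform stability gives sharp bounds for Lipschitz losses \cite{be,fv,bkz}, and also treats classification through a margin loss. Neither approach shows that the true error is close to the training error.

The closest earlier result is due to Devroye and Wagner \cite{dw}. They study potential function rules, whose score is a sum of independent terms. Under conditions on the potential, they use anti-concentration of this sum to bound the mean-square error of the leave-one-out estimate by $O(n^{-1/2})$. The idea of deriving stability of labels from anti-concentration is theirs. We treat scores defined by an optimization problem, control the training error on many groups at once, and obtain absolute error $\widetilde O(n^{-1/2})$, where a mean-square bound yields $n^{-1/4}$.

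\subsection{Multicalibration Error}

Uniform convergence of multicalibration error is studied in \cite{shabat,rosenberg}. Bounds for the smooth calibration error, which uses Lipschitz tests of the score, appear in \cite{fn}, and in \cite{ff} for regularized kernel methods. Futami and Fujisawa \cite{ff2} give information-theoretic bounds that include multicalibration. Collina et al.\ \cite{clnr} and Noarov and Roth \cite{nr} determine the sample complexity of \emph{constructing} a multicalibrated predictor. Our question concerns the audit of a standard learner, whose true calibration error may be large.

\subsection{Other Techniques}

Normal approximations for smooth statistics \cite{cs} and for regularized kernel methods \cite{hable} give anti-concentration once the limiting variance is known to be positive. Here that nondegeneracy must be proved for all distributions at once. Our argument is a discrete form of the integration by parts used for densities in Malliavin calculus \cite{nualart}, and is related to Chatterjee's perturbation method \cite{chatterjee}. Lemma~\ref{lem:div} is the standard second-moment computation for stable statistics \cite{dw,fv}. Step~4 of Proposition~\ref{prop:anti} is a weighted form of the Caro--Wei bound on independent sets.

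\section{Conclusion and Future Work}

Regularized logistic regression with an intercept can be audited on its own training data, with no condition on margins or dimension. The spread of the kernel takes the place of VC dimension, and the corresponding statement for the SVM is false.

Several points remain open. We have not optimized the logarithmic factors, and we do not know whether $\log|\G|$ can be replaced by its square root. Our lower bounds treat $D(K)$ and $\lambda$ separately. Theorem~\ref{thm:net} concerns exact minimizers at infinite width and requires label noise; finite networks trained by gradient descent are not covered. It would also be interesting to characterize the losses for which Theorem~\ref{thm:main} holds.

\appendix

\section{Proof of Main Theorem}\label{app:main}

We prove Theorems~\ref{thm:main}--\ref{thm:net} together, from properties that both learners share.

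\subsection{Regular Learners}

A \emph{weighted sample} consists of points $z_1,\dots,z_n$ and weights $\omega\in[0,1]^n$. Put $\mu=n^{-1}\sum_i\omega_i\delta_{z_i}$. Both learners extend to weighted samples by replacing $P_n$ with $\mu$. A \emph{deletion} sets one weight to zero and keeps the factor $1/n$.

Suppose that a learner assigns a score $f=f_\omega$ and a kernel $K=K_\omega$ with $K(x,x)\le1$, both depending only on $\mu$. Define the residual and the curvature by
\[
a(z)=\frac y{1+e^{yf(x)}}=\frac y2-\frac12\tanh\frac{f(x)}2,\qquad
s(x)=\frac1{4\cosh^2(f(x)/2)}=|a|(1-|a|).
\]
The derivative of $a$ with respect to $f(x)$ is $-s$. With $\phi$ a feature map of $K$, let
\[
\Kt(x,x')=\ip{\phi(x)}{(\lambda I+\mu[s\,\phi\otimes\phi])^{-1}\phi(x')}.
\]
This kernel is symmetric, is bounded by $1/\lambda$, and satisfies
\begin{equation}\label{eq:resolvent}
\lambda\Kt(x,x')+\mu\big[s\,\Kt(x,\cdot)K(\cdot,x')\big]=K(x,x').
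\end{equation}

\begin{definition}
Let $\beta\ge1/\lambda$, and put $\iota=\beta/n$ and $\Lambda=\beta/\sqrt n$. The learner is \emph{$(\beta,D)$-regular} if the following hold for every weighted sample and every $x$.
\begin{enumerate}
\item[(R1)] The map $\zeta\mapsto f_{\omega+\zeta}(x)$ extends holomorphically to $\{\zeta\in\mathbb C^n:\|\zeta\|_1<1/\iota\}$, where it satisfies $|f_{\omega+\zeta}(x)-f_\omega(x)|\le\iota\|\zeta\|_1$.
\item[(R2)] $D(K)\le D$, and a deletion changes $K$ by at most $\iota$ pointwise.
\item[(R3)] $\partial f_\omega(x)/\partial\omega_i=a(z_i)\Kt(x,x_i)/n$.
\end{enumerate}
\end{definition}

Appendix~\ref{app:regular} shows that kernel logistic regression is $(16/\lambda,D(K))$-regular, and that the network learner is $(C\lambda^{-3},4)$-regular. From now on the learner is regular. We assume $\Lambda\le1$, since otherwise all the claimed bounds are trivial.

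By Cauchy's estimate, the first and second derivatives of $f_\omega(x)$ in $\omega$ are bounded by $\iota$ and $4\iota^2$. Consider a sample of at most $n-1$ points, and insert $(x',1)$ or $(x',-1)$ with weight zero. Since $a(x',1)-a(x',-1)=1$, property (R3) writes $\Kt(x,x')$ as $n$ times a difference of first derivatives. So on such samples a deletion changes $\Kt$ by at most $8\beta\iota$.

Let $S^-=(Z_1,\dots,Z_{n-1})$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$, and $O_2(b)$ for a random variable whose root mean square is at most $Cb$. By the Efron--Stein inequality, a statistic that each deletion changes by $O(\iota)$ differs from its mean by $O_2(\Lambda)$.

\begin{lemma}\label{lem:div}
Let $V(z;S')$ be a function of a point and an unordered sample of at most $n-1$ points.
\begin{enumerate}
\item[(i)] Suppose $\E\|V(\cdot;S^-)\|_P^2\le A^2$, and that a deletion changes $V$ by at most $A'$ in $\|\cdot\|_P$. Then every symmetric function $\Gamma(S)$ with $|\Gamma|\le1$ satisfies
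\[
n\,\big|\E\Cov\big(V(Z_n;S^-),\Gamma(S)\mid S^-\big)\big|\le\sqrt n\,A+nA'.
\]
\item[(ii)] Suppose $|V|\le A$, and that a deletion changes $V$ by at most $A'$ pointwise. If $\mu$ is the measure of $S^-$, then $(P-\mu)V(\cdot;S^-)=O_2(A/\sqrt n+A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_i=V(Z_i;S\setminus Z_i)-PV(\cdot;S\setminus Z_i)$, and let $V_i^j$ be the same quantity with $Z_j$ also deleted. Integrating over $Z_i$ or $Z_j$ shows that $V_i^jV_j$, $V_iV_j^i$ and $V_i^jV_j^i$ have mean zero. Hence
\[
\E V_iV_j=\E(V_i-V_i^j)(V_j-V_j^i)\le A'^2\quad(i\ne j),\qquad
\E\Big(\sum_iV_i\Big)^2\le nA^2+n^2A'^2 .
\]
By symmetry, the left side of (i) is $|\E[\Gamma\sum_iV_i]|$, which proves (i). For (ii), form the same sum on $S^-$. It differs from $n(\mu-P)V(\cdot;S^-)$ by at most $2nA'+A$.
\end{proof}

\subsection{Anti-Concentration of the Score}

In this subsection, $\mu,f,a,s,K,\Kt$ are computed from $S^-$. Because the sample size is fixed, we may only use reweightings of mean zero. The next lemma lets us correct the mean without moving scores that are near zero.

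\begin{lemma}\label{lem:neutral}
Let $R=1/\nu$ if $\nu>0$. For kernel logistic regression, one may instead take $R=2\log n$, for any $P$. There is a function $r(z;S^-)$ with $0\le r\le R$ and $Pr=1$, which a deletion changes by $O(R\iota)$ pointwise, such that for every $x$,
\[
\big|P[r\,a\,\Kt(x,\cdot)]\big|\le2|f(x)|+O_2(\Lambda).
\]
\end{lemma}

\begin{proof}
In the first case take $r(z')=(1-|a(z')|)\,P(Y=-y'\mid X=x')/\nu$. We have $\sum_{y'}(1-|a|)=1$ and $\sum_{y'}(1-|a|)a=\sum_{y'}y's=0$. So $Pr=1$, and the displayed integral is zero.

In the kernel case let $r_0=1+(1-|a|)y'f(x')$. As a function of $m=y'f(x')$, this is $1+m/(1+e^{-m})$, which is Lipschitz and at least $1/2$. Also, $r_0a=a+sf$ is a bounded Lipschitz function of $f(x')$. The optimality condition is $\lambda f(x)=\mu[aK(x,\cdot)]$. Integrating \eqref{eq:resolvent} in $x'$ against $a\,d\mu/\lambda$ therefore gives
\[
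\mu[r_0a\Kt(x,\cdot)]=f(x).
\]
By Lemma~\ref{lem:div}(ii), replacing $\mu$ by $P$ costs $O_2(\beta/\sqrt n+\beta\iota)=O_2(\Lambda)$. Let $r_1=\min(r_0,\log n)$. Then
\[
|(r_0-r_1)a|\le\sup_m\,(1+m-\log n)_+\,e^{-m}=1/n,
\]
so replacing $r_0$ by $r_1$ costs at most $\iota$. Take $r=r_1/Pr_1$ and use $Pr_1\ge1/2$.
\end{proof}

\begin{proposition}\label{prop:anti}
For all $t\ge\iota$, we have $\Pr[|f_S(X)|\le t]\le CR\sqrt{Dn}\;t$.
\end{proposition}

\begin{proof}
Fix $x$, and put
\[
u=aK(x,\cdot),\qquad k=a\Kt(x,\cdot),\qquad\rho=\|u\|_P,\qquad\bar\rho=\E\rho .
\]
Steps 1--3 prove that
\begin{equation}\label{eq:pointwise}
\Pr[|f_S(x)|\le t]\le CR\,t\sqrt n/\bar\rho .
\end{equation}
Since $t\sqrt n\ge\Lambda$, we may assume $\bar\rho\ge\Lambda$, that is, $\beta\le\bar\rho\sqrt n$. A deletion changes $\rho$ by $O(\iota)$, so $\rho-\bar\rho=O_2(\Lambda)$.

\emph{Step 1: a reweighting that moves the score.} Define
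\[
\eta(x')=P[a\,u\,K(x',\cdot)],\qquad\chi=\frac{\bar\rho}{\max(\rho,\bar\rho)},\qquad
v_0(z')=\chi\big(\lambda u(z')+y'(1-|a(z')|)\,\eta(x')\big).
\]
We have $|\eta|\le\rho$, $\eta(x)=\rho^2$ and $\chi\rho\le\bar\rho$. Hence $\|v_0\|_P\le2\bar\rho$ and $|v_0|\le\lambda+\bar\rho$. A deletion changes $u$ and $\eta$ by $O(\iota)$, and $\chi$ by $O(\iota)/\max(\rho,\bar\rho)$. It therefore changes $\chi\eta$ by $O(\iota)$ pointwise, and $v_0$ by $O(\iota)$ in $\|\cdot\|_P$.

Integrating \eqref{eq:resolvent} in $x'$ against $au\,dP$ gives $\lambda P[uk]+\mu[s\eta\Kt(x,\cdot)]=\rho^2$. Since $y'(1-|a|)a=s$, it follows that
\[
P[v_0k]=\chi\rho^2+(P-\mu)\big[\chi\eta\,s\,\Kt(x,\cdot)\big]=\bar\rho^2+O_2(\bar\rho\Lambda).
\]
The last step uses $|\chi\rho^2-\bar\rho^2|\le2\bar\rho|\rho-\bar\rho|$, and Lemma~\ref{lem:div}(ii) with $A=\bar\rho\beta$ and $A'=C\beta\iota=C\Lambda^2$.

Now let $v=v_0-(Pv_0)\,r$, with $r$ from Lemma~\ref{lem:neutral}. Then
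\[
Pv=0,\qquad P|v|\le4\bar\rho,\qquad\|v\|_P\le4R\bar\rho,\qquad|v|\le M:=\lambda+3R\bar\rho .
\]
A deletion changes $v$ by $O(R\iota)$ in $\|\cdot\|_P$, and
\begin{equation}\label{eq:drift}
P[vk]\ge\bar\rho^2-4\bar\rho|f(x)|-\bar\rho\,O_2(\Lambda).
\end{equation}

\emph{Step 2: the size of the influence.} Exchange $x$ and $x'$ in \eqref{eq:resolvent} and use $s\le|a|$. This gives $|k|\le\lambda^{-1}|u|+\lambda^{-2}\mu|u|$. By Lemma~\ref{lem:div}(ii), $\mu|u|\le\rho+O_2(n^{-1/2})$. So $\bar k:=(\E\|k\|_P^2)^{1/2}$ is at most $C\bar\rho/\lambda^2$. It is also at most $1/\lambda$. Together these bounds give
\begin{equation}\label{eq:Mk}
M\bar k\le CR\bar\rho\beta .
\end{equation}

\emph{Step 3: integration by parts.} Let $\Delta(z)$ be the change in the score at $x$ when $z$ is added to $S^-$. Then $|\Delta|\le\iota$ and $\Delta=k/n+O(\iota^2)$, and a deletion changes $\Delta$ by $O(\iota^2)$. Put
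\[
F=f_S(x)=f(x)+\Delta(Z_n),\qquad\bar F=f(x)+P\Delta,\qquad\Psi=\tanh(\cdot/t).
\]
Since $|\Psi''|\le2\Psi'/t$ and $|F-\bar F|\le2t$, the derivative $\Psi'$ is within a constant factor of $\Psi'(\bar F)$ between $F$ and $\bar F$. Thus $\Cov(\Delta,\Psi(F)\mid S^-)\ge c\Psi'(\bar F)\|\Delta-P\Delta\|_P^2$. Lemma~\ref{lem:div}(i) with $V=\Delta$ gives
\begin{equation}\label{eq:energy}
n\,\E\big[\Psi'(\bar F)\|\Delta-P\Delta\|_P^2\big]\le C\big(\bar k/\sqrt n+n\iota^2\big).
\end{equation}
Next, by Taylor's theorem and $Pv=0$,
\[
\Cov(v,\Psi(F)\mid S^-)\ge\Psi'(\bar F)\,P[v\Delta]-\frac{CM}t\,\Psi'(\bar F)\|\Delta-P\Delta\|_P^2 .
\]
Apply Lemma~\ref{lem:div}(i) with $V=v$. Using \eqref{eq:energy}, $t\ge\iota$, \eqref{eq:Mk} and $\beta\le\bar\rho\sqrt n$, we obtain
\[
\E\big[\Psi'(\bar F)\,nP[v\Delta]\big]\le CR(\bar\rho\sqrt n+\beta)+CM\big(\bar k\sqrt n/\beta+\beta\big)\le CR\bar\rho\sqrt n .
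\]
On the left, $nP[v\Delta]=P[vk]+O(\Lambda^2\bar\rho)$, so \eqref{eq:drift} applies. Let $I=\E\Psi'(\bar F)$. We have $\Psi'(\bar F)|f(x)|\le2$ and $\E\Psi'(\bar F)^2\le I/t$. By Cauchy--Schwarz,
\[
\bar\rho I\le CR\sqrt n+C\Lambda\sqrt{I/t},\qquad\text{hence}\qquad
tI\le\frac{CRt\sqrt n}{\bar\rho}+\frac{C\Lambda^2}{\bar\rho^2}.
\]
Finally, $\Lambda^2/\bar\rho^2\le\Lambda/\bar\rho\le t\sqrt n/\bar\rho$ and $\Pr[|F|\le t]\le\Pr[|\bar F|\le3t]\le CtI$. This proves \eqref{eq:pointwise}.

\emph{Step 4: averaging over $x$.} Fix $S^-$, and let $\pi$ be the $\X$-marginal of $a^2\,dP$. Then $\rho(x)^2=\int K(x,\cdot)^2d\pi$. For $b>0$, put $w=1/(\rho^2+b)$ and $W=\int w\,d\pi$. Using $2w(x)w(x')\le w(x)^2+w(x')^2$,
\[
\frac{W^2}D\le\iint K(x,x')^2\,w(x)w(x')\,d\pi\,d\pi\le\int\rho^2w^2\,d\pi\le W .
\]
Letting $b\to0$ gives $P[a^2/\rho^2]\le D$.

Let $\X_0=\{x:|\E f(x)|\le3\}$. For $x\in\X_0$, with probability at least $1/2$ we have both $\rho(x)\le4\bar\rho(x)$ and $|f(x)|\le C$. So $\bar\rho(x)^{-2}\le C\,\E[a(x,y)^2/\rho(x)^2]$ for either label $y$. Integrating and applying Cauchy--Schwarz gives $P[\mathbf 1_{\X_0}/\bar\rho]\le C\sqrt D$. By \eqref{eq:pointwise}, the set $\X_0$ contributes at most $CR\sqrt{Dn}\,t$.

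We may assume $t\le1$. For $x\notin\X_0$, Chebyshev's inequality gives $\Pr[|f_S(x)|\le t]\le C\Lambda^2\le Ct\sqrt n$.
\end{proof}

\subsection{From Scores to Labels}

The next result uses only (R1).

\begin{proposition}\label{prop:sign}
Let $L\ge\sqrt n$, and suppose $\Pr[|f_S(X)|\le t]\le Lt$ for all $t\ge\iota$. For every finite set $\mathcal F$ of functions $g:\X\times\{\pm1\}\to[-1,1]$,
\[
\E\max_{g\in\mathcal F}\big|(P_n-P)[g\sgn f_S]\big|\le CL\iota\,\log n\,\log(n|\mathcal F|).
\]
\end{proposition}

\begin{proof}
Let $p$ be the least even integer with $p\ge\log(n|\mathcal F|)$. We may assume $p\Lambda\le1/8$, because $L\iota\ge\Lambda$. Let $J$ be the least integer with $2^J\ge\sqrt{n/p}$, and put $t_j=8p\iota\,2^j$ for $0\le j\le J$. Then $t_J\le16\Lambda\sqrt p\le2$.

\emph{Decomposition.} For $j<J$ let
\[
\Theta_j(u)=\tanh u-\tanh(u/2)=\tanh(u/2)\sech u,\qquad e_j(u)=\sech u .
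\]
Let $\Theta_J=\tanh$ and $e_J=1$. The sum $\sum_j\Theta_j(f/t_j)$ telescopes to $\tanh(f/t_0)$, so
\begin{equation}\label{eq:telescope}
\Big|\sgn f-\sum_{j=0}^J\Theta_j(f/t_j)\Big|\le\sech(f/t_0).
\end{equation}
By hypothesis, $\E P\sech(f_S/t)\le CLt$ for $t\ge\iota$. The same bound holds with $P_n$ in place of $P$, since replacing $Z_i$ by an independent copy moves $f_S(X_i)$ by at most $2\iota$. So the error in \eqref{eq:telescope} contributes at most $CLp\iota$.

We will use that, for real $u$ and complex $\xi$,
\begin{equation}\label{eq:cosh}
\Big|\frac{\cosh(u+\xi)}{\cosh u}-1\Big|=|\cosh\xi-1+\tanh u\,\sinh\xi|\le e^{|\xi|}-1 .
\end{equation}
For $|\xi|\le1/4$, this gives $|e_j(u+\xi)-e_j(u)|\le e_j(u)/2$ and $|\Theta_j(u+\xi)|\le Ce_j(u)$.

\emph{A self-normalized moment bound.} Fix $j$ and $g$. For a score $f$, define
\[
W_j(f)=2^{-j}Pe_j(f/t_j)+\frac{p2^j}n,\qquad
U_f=\frac{g\,\Theta_j(f/t_j)}{W_j(f)},\qquad\bar U_f=U_f-PU_f .
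\]
We claim that
\begin{equation}\label{eq:moment}
\E\big(P_n\bar U_{f_S}\big)^p\le C^p .
\end{equation}
Expand the power, and consider one term $\E\prod_{l=1}^p\bar U_{f_S}(Z_{i_l})$. Let $T$ be the set of indices that occur, and $T_1$ the set of those that occur exactly once. Let $f_0$ be the score with all of $T$ deleted. For $\zeta\in\mathbb C^{T_1}$, let $f_\zeta$ be the score with weights $\zeta$ on $T_1$ and weights one elsewhere, defined by applying (R1) at $f_0$. Put
\[
\Phi(\zeta)=\prod_{l=1}^p\bar U_{f_\zeta}(Z_{i_l}).
\]
Suppose $\zeta\in\{0,1\}^{T_1}$ has $\zeta_i=0$. Then $f_\zeta$ does not depend on $Z_i$, so $Z_i$ appears in just one factor, which is centered. Hence $\E\Phi(\zeta)=0$. Taking the alternating sum over the corners of the cube gives
\[
\E\Phi(\mathbf 1)=\E\int_{[0,1]^{T_1}}\Big(\prod_{i\in T_1}\frac\partial{\partial\zeta_i}\Big)\Phi(\zeta)\,d\zeta .
\]
On the polydisc $|\zeta_i|\le1+2^j$, the weights differ from those of $f_0$ by at most $2p2^j=t_j/(4\iota)<1/\iota$ in $\ell_1$. So $|f_\zeta-f_0|\le t_j/4$, and therefore $|W_j(f_\zeta)|\ge W_j(f_0)/2$. It follows that $\Phi$ is holomorphic there, and
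\[
|\bar U_{f_\zeta}|\le C(H+PH),\qquad\text{where }H=e_j(f_0/t_j)/W_j(f_0).
\]
Cauchy's estimate with radius $2^j$ now gives
\[
|\E\Phi(\mathbf 1)|\le C^p\,2^{-j|T_1|}\,\E\prod_{l=1}^p\big(H(Z_{i_l})+PH\big).
\]
The function $H$ is independent of $(Z_i)_{i\in T}$, and it satisfies $PH\le2^j$ and $H\le n/(p2^j)$. Thus $2^{-j}PH\le1$, and $PH^m\le(n/p)^{m-1}$ for $m\ge2$. A term with $|T|=d$ is therefore at most $C^p(n/p)^{p-d}$. There are at most $\binom ndd^p\le e^pn^dp^{p-d}$ such terms. Summing over $d\le p$ and dividing by $n^p$ proves \eqref{eq:moment}.

\emph{Summing the scales.} Apply Markov's inequality to \eqref{eq:moment} and take a union bound. Except with probability $|\mathcal F|e^{-p}\le1/n$, every $g\in\mathcal F$ satisfies
\[
\big|(P_n-P)[g\,\Theta_j(f_S/t_j)]\big|\le CW_j(f_S).
\]
The left side never exceeds $2$. For $j<J$ we have $\E W_j(f_S)\le CLp\iota+p2^j/n$, and $W_J\le3\sqrt{p/n}$. Summing over the $J+1\le C\log n$ scales gives $C\big(Lp\iota\log n+\sqrt{p/n}+(\log n)/n\big)$. The first term dominates, because $L\iota\ge n^{-1/2}$.
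\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:net}}

Theorem~\ref{thm:anti} is Proposition~\ref{prop:anti} with $\beta=16/\lambda$ and $R=2\log n$, applied at $\max(t,\iota)$.

For the other two, let $\mathcal F$ consist of the indicators of the events $\{X\in\g,\ Y=y\}$. Each cell of a confusion table has indicator $g\,(1+\hat y\sgn f_S)/2$ for some $g\in\mathcal F$. By Hoeffding's inequality, $\E\max_g|(P_n-P)g|\le C\sqrt{\log(2|\G|)/n}$. Propositions~\ref{prop:anti} and~\ref{prop:sign}, with $L=CR\sqrt{Dn}$, then give
\[
\E\Gap(S)\le CR\beta\sqrt{D/n}\,\log n\,\log(n|\G|).
\]
Substituting the values of $R$, $\beta$ and $D$ gives the bounds on the gap in Theorems~\ref{thm:main} and~\ref{thm:net}.

It remains to bound the sample complexity. Suppose $\Gap(S)\le\gamma\psi\epsilon/4$, and consider a category of mass at least $\gamma\psi$. Let $p_0$ and $p_1$ be the masses of its correct and incorrect cells, and let $q=p_1/(p_0+p_1)$. Then $\mathrm c=2\hat yq$, and with hats denoting empirical masses,
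\[
|\hat{\mathrm c}-\mathrm c|=2\,\frac{|(1-q)(\hat p_1-p_1)-q(\hat p_0-p_0)|}{\hat p_0+\hat p_1}\le\frac{2\Gap(S)}{\gamma\psi/2}\le\epsilon .
\]
By Markov's inequality, it suffices that $\E\Gap(S)\le\gamma\psi\epsilon\delta/4$. \qed

\section{Regularity of the Learners}\label{app:regular}

Both proofs find the complex solution as the fixed point of a contraction. The iterates from zero are holomorphic in $\zeta$ and converge uniformly, so the fixed point is holomorphic. When $\omega+\zeta\in[0,1]^n$, it is real and solves the optimality condition, so it is the minimizer. We write $a_i(\xi)$ and $s_i(\xi)$ for the residual and curvature at $z_i$ when the score is $f(x_i)+\xi$.

\subsection{Kernel Logistic Regression}

\begin{lemma}
Kernel logistic regression is $(16/\lambda,D(K))$-regular.
\end{lemma}

\begin{proof}
The kernel is fixed, so (R2) holds. Write $\phi_i=\phi(x_i)$. The optimality condition is $\lambda nw=\sum_i\omega_ia_i(0)\phi_i$, and differentiating it gives (R3).

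For (R1), work in the complexified span of the $\phi_i$. Put
\[
A=\lambda nI+\sum_i\omega_is_i(0)\,\phi_i\otimes\phi_i,\qquad\|d\|_A=\|A^{1/2}d\|/\sqrt{\lambda n}.
\]
Then $|\ip d{\phi(x)}|\le\|d\|_A$ and $\|A^{-1}\phi_i\|_A\le1/(\lambda n)$. Let $d_i=\ip d{\phi_i}$, which is linear in $d$. The vector $w+d$ solves the optimality condition for the weights $\omega+\zeta$ exactly when $d$ is a fixed point of
\[
T(d)=A^{-1}\sum_i\Big[\omega_i\big(a_i(d_i)-a_i(0)+s_i(0)d_i\big)+\zeta_ia_i(d_i)\Big]\phi_i .
\]
Suppose $\|\zeta\|_1\le\lambda n/16$ and $\|d\|_A\le1/8$. By \eqref{eq:cosh}, $|s_i(d_i)-s_i(0)|\le s_i(0)/4$. The derivative of $T$ is
\[
A^{-1}\sum_i\big[\omega_i(s_i(0)-s_i(d_i))-\zeta_is_i(d_i)\big]\,\phi_i\otimes\phi_i .
\]
By Cauchy--Schwarz, the terms in $\omega$ have operator norm at most $1/4$ for $\|\cdot\|_A$. The terms in $\zeta$ have norm at most $\|\zeta\|_1/(\lambda n)\le1/16$. Also, $\|T(0)\|_A\le\|\zeta\|_1/(\lambda n)\le1/16$. So $T$ is a $1/2$-contraction of the ball, and its fixed point has $\|d\|_A\le2\|\zeta\|_1/(\lambda n)$.
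\end{proof}

\subsection{Two-Layer Networks}

\begin{lemma}
The minimizer of \eqref{eq:net} is $(C\lambda^{-3},4)$-regular.
\end{lemma}

\begin{proof}
For a vector $\alpha$, let $dq_\alpha\propto\exp\big(\sum_i\alpha_i\sigma_\theta(x_i)/(2B)\big)\,dq_0$, normalized to total mass one. Put
\[
F_\alpha(x)=\frac12\sum_i\alpha_i+B\int\sigma_\theta(x)\,dq_\alpha,\qquad
K_\alpha(x,x')=\frac{1+\Cov_{q_\alpha}(\sigma_\theta(x),\sigma_\theta(x'))}2 .
\]
Then $\partial F_\alpha(x)/\partial\alpha_i=K_\alpha(x,x_i)$. The objective is strictly convex in $(b,q)$. By the Gibbs variational principle, it is minimized at $f=F_\alpha$ whenever $\lambda n\alpha_i=\omega_ia(z_i)$ for all $i$, and Brouwer's theorem provides such an $\alpha$. Take $K=K_\alpha$. As in Scenario~1, $D(K)\le4$.

For complex $d$ with $\|d\|_1\le c$, the density of $q_{\alpha+d}$ with respect to $q_\alpha$ is $1+O(\|d\|_1)$. Hence $K_{\alpha+d}=K_\alpha+O(\|d\|_1)$, and by integration $F_{\alpha+d}=F_\alpha+O(\|d\|_1)$. We must solve $N(d)=0$, where
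\[
N(d)_i=\lambda n(\alpha_i+d_i)-(\omega_i+\zeta_i)\,a_i\big(F_{\alpha+d}(x_i)-F_\alpha(x_i)\big).
\]
Let $\Omega=\diag(\omega_is_i(0)/n)$, and regard $K$ and $\Kt$ as matrices on the sample. At $d=\zeta=0$, the Jacobian of $N$ is $A=n(\lambda I+\Omega K)$. By \eqref{eq:resolvent},
\[
A^{-1}=(I-\Omega\Kt)/(\lambda n).
\]
Since $\mu[s\Kt(\cdot,x)^2]\le\Kt(x,x)\le1/\lambda$, the $\ell_1$ operator norm of $A^{-1}$ is at most $2\lambda^{-3/2}/n$. In the same norm, the Jacobian at $(d,\zeta)$ differs from $A$ by at most $C(n\|d\|_1+\|\zeta\|_1)$. Also, $\|N(0)\|_1\le\|\zeta\|_1$.

So if $\|\zeta\|_1\le c'n\lambda^3$, the map $d\mapsto d-A^{-1}N(d)$ is a $1/2$-contraction of the ball $\|d\|_1\le c\lambda^{3/2}$. Its fixed point has $\|d\|_1\le4\lambda^{-3/2}\|\zeta\|_1/n$. This gives (R1), and integrating along a segment of weights gives (R2). Finally, $\partial\alpha/\partial\omega_i$ is $a(z_i)$ times the $i$th column of $A^{-1}$. Multiplying by $K(x,\cdot)$ and using \eqref{eq:resolvent} gives (R3).
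\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We use two standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality in Hilbert space} \cite{pinelis}. Consider $n$ i.i.d.\ vectors with norm at most $M$ and second moment at most $\sigma^2$. With probability $1-O(n^{-2})$, their average is within $C\big(\sigma\sqrt{\log n/n}+M\log n/n\big)$ of its mean.
\item \emph{The Berry--Esseen bound in $\R^2$} \cite{bentkus}. Consider $n$ i.i.d.\ centered unit vectors with covariance $I/2$. Their sum divided by $\sqrt n$ lies in any given convex set with probability within $C/\sqrt n$ of the $N(0,I/2)$ measure of that set.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:every}}

Let the labels be fair coins independent of $X$. Then $\E\Gap\ge\frac12\E|P_n\{Y=1\}-\frac12|\ge c/\sqrt n$. This suffices when $D(K)\le C_0\lambda^{-4}\log^2n$, where $C_0$ is a large constant. Otherwise, choose the marginal $Q$ so that $\kappa^2=\iint K^2\,dQ\,dQ$ is at most $2/D(K)$, or is as small as we please if $D(K)=\infty$. Then $\kappa\log n\le\lambda^2\sqrt{2/C_0}$.

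\emph{Reduction to small scores.} Let $f=\ip w\phi$ be trained on $S^-$, and raise the weight of $Z_n$ from $0$ to $1$. By (R3), the quantity $Y_nf(X_n)$ increases. While it is nonpositive, it increases at rate at least $2/(5n)$, because $|a|\ge1/2$ and $\Kt(x,x)\ge1/(\lambda+1/4)$. So $h_S(X_n)=Y_n$ for at least one of the two values of $Y_n$, and for both if $|f(X_n)|<2/(5n)$. The true accuracy is $1/2$, and the training accuracy exceeds it by at most $2\Gap$. Therefore
\[
\E\Gap\ge\tfrac14\Pr\big[|f(X_n)|<2/(5n)\big].
\]

\emph{Linearization.} Let $\Sigma=Q[\phi\otimes\phi]$ and $u_x=\ip{(\lambda I+\Sigma/4)^{-1}\phi(x)}{\phi(\cdot)}$. Then $|u_x|\le1/\lambda$ and $\E\,Qu_X^2\le\operatorname{tr}(\Sigma^2)/\lambda^2=\kappa^2/\lambda^2$. With probability at least $1/2$, the point $x=X_n$ has $Qu_x^2\le2\kappa^2/\lambda^2$. Fix such an $x$.

The optimality condition is $2\lambda w=\mu[y\phi]-\mu[\tanh(f/2)\phi]$. It implies $\|w\|\le\|\mu[y\phi]\|/(2\lambda)$, and also
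\[
f(x)=\tfrac12\mu[yu_x]+\tfrac14\ip w{(Q-\mu)[u_x\phi]}+\mu\big[\big(\tfrac f4-\tfrac12\tanh\tfrac f2\big)u_x\big].
\]
The last term is at most $\|w\|^3/\lambda$ in magnitude. By Bernstein's inequality, with probability $1-O(n^{-2})$ the last two terms total at most
\[
\frac{C\kappa\log n}{\lambda^2n}+\frac C{\lambda^4}\Big(\frac{\log n}n\Big)^{3/2}\le\frac1{10n}.
\]

\emph{The linear term.} It is a sum of $n-1$ i.i.d.\ symmetric variables. If $n-1$ is odd, set one aside; it is at most $1/(10n)$ in magnitude with probability at least $1/2$. The remaining sum has the law of $W-W'$, where $W$ and $W'$ are i.i.d.\ with standard deviation at most $\kappa/(\lambda\sqrt n)$. Cover the interval within two standard deviations of zero by cells of length $1/(10n)$. By Chebyshev and Cauchy--Schwarz, $W$ and $W'$ share a cell with probability at least $c\min\{1,\lambda/(\kappa\sqrt n)\}$. For $n\ge n_0(\lambda)$, this dominates the exceptional probability $O(n^{-2})$. Hence $\E\Gap\ge c\min\{1,\lambda\sqrt{D(K)/n}\}$. \qed

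\subsection{Proof of Theorem~\ref{thm:tight}}

\emph{Construction.} Let $m=\lceil1/(50\gamma\psi\epsilon)\rceil$ and $\tau=1/(2\lambda n)$. For a large constant $C_1$, choose $n$ so that
\[
C_1\delta\le m\tau\sqrt n\le2C_1\delta\le1 .
\]
Then $n\ge c(\lambda\gamma\psi\epsilon\delta)^{-2}$, and $\lambda\log n$ is at most a small constant. We show that the guarantee fails at this $n$.

There are $2m$ clusters of $n^4$ points each. Cluster $j$ is assigned the unit vector $\theta_j\in\R^2$ at angle $\pi j/m$. Let $\phi(x)=(\theta(x),e_x)/\sqrt2$, where the $e_x$ are orthonormal. Then $K^2\ge\ip\theta{\theta'}^2/4$, so $D(K)\le8$. Let $X$ be uniform, and let $Y$ be an independent fair coin. The groups are the $2m$ arcs of $\ell=\lceil2m\gamma\rceil$ consecutive clusters. Note that $2\le\ell\le m$.

\emph{The learned score.} Put $\xi=P_n[y\theta]$. With probability $1-O(n^{-2})$, the following all hold:
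\begin{itemize}
\item no point is sampled twice;
\item $\|\xi\|$ and $\|P_n[\theta\theta^\top]-I/2\|$ are $O(\sqrt{\log n/n})$;
\item the count of each label in each arc of clusters is within $O(\sqrt{n\log n})$ of its mean.
\end{itemize}
On this event, the score is $\ip v{\theta(x)}$ at unseen points and $f_i=\ip v{\theta(x_i)}+\tau a_i$ at training points. Here $2\lambda v=P_n[a\theta]$ and $2a_i=y_i-\tanh(f_i/2)$. Taking the inner product with $v$ gives
\[
\tfrac14\|v\|\tanh(\|v\|/2)\le P_n\big[\ip v\theta\tanh(\ip v\theta/2)\big]\le\|v\|(\|\xi\|+\tau).
\]
Since $\tau\le n^{-1/2}$, we get $\|v\|=O(\sqrt{\log n/n})$. Now $(1+\tau/4)a_i=y_i/2-\ip v{\theta(x_i)}/4+O(|f_i|^3)$. Substituting into the equation for $v$,
\[
\big(2\lambda(1+\tau/4)+\tfrac18\big)v=\tfrac12\xi+O(\log n/n).
\]
Thus $\|v-c_*\xi\|\le\tau/10$ for some $c_*\in[1,4]$. Also, $|a_i|\ge1/4$ for all $i$.

\emph{A memorized cluster.} Let $\theta_j^\perp$ be $\theta_j$ rotated by $\pi/2$. Let $E_j$ be the event that $|\ip\xi{\theta_j}|\le\tau/40$ and $1\le\sqrt n\ip\xi{\theta_j^\perp}\le2$. By the Berry--Esseen bound, and because $\lambda$ is small,
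\[
\Pr E_j\ge c\tau\sqrt n-C/\sqrt n\ge c'\tau\sqrt n .
\]
On $E_j$, every $\theta_{j'}\ne\pm\theta_j$ has $|\ip\xi{\theta_{j'}}|\ge2/(m\sqrt n)-\tau/40\ge1.9\tau$. So the $2m$ events are disjoint. If $C_1$ is large, then with probability greater than $\delta$ one of them holds together with the three properties above.

In that case $|\ip v{\theta_j}|\le\tau/5<\tau|a_i|$, so every training point in cluster $j$ is predicted as its own label. The $m-1$ clusters on one side of it have $\ip v\theta>\tau$ and are predicted $+1$ throughout. The $m-1$ clusters on the other side are predicted $-1$ throughout.

Take the group made of cluster $j$, the $\ell_+=\lceil\psi\ell\rceil$ adjacent positive clusters, and $\ell-\ell_+-1$ adjacent negative ones. It has $P(\g)\ge\gamma$ and $P(h_S=1\mid\g)\ge\psi$. The true mean label of the category $(\g,1)$ is zero. Its training points are all those in the $\ell_+$ positive clusters, together with the positively labeled ones in cluster $j$. The count errors are a small fraction of the mean cluster size $n/(2m)$, because $m\sqrt{\log n/n}\le2\lambda\sqrt{\log n}$. So the empirical mean label is at least $1/(4(\ell_++1))$. Since $\ell_+\le1/(25\epsilon)+2$, this exceeds $\epsilon$. \qed

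\subsection{Proof of Theorem~\ref{thm:svm}}

Give mass $1/3$ to each of three sets, uniformly within each set:
\begin{itemize}
\item the origin, labeled $-1$;
\item the \emph{middle} points $\sqrt{\log(3/2)}\,e_j$ for $j\le n^3$, labeled by fair coins;
\item the \emph{outer} points $\sqrt{\log3}\,e_j$ for $n^3<j\le2n^3$, labeled $+1$.
\end{itemize}
The function $q(x)=e^{-\|x\|^2}$ equals $1$, $2/3$ and $1/3$ on these sets. On the support,
\[
e^{-\|x-x'\|^2}=q(x)q(x')+(1-q(x)^2)\mathbf 1[x=x'] .
\]
With probability $1-o(1)$, no point other than the origin is sampled twice.

Let $\tau=1/(2\lambda n)$. A function $f=2\tau\sum_i\alpha_iy_iK(x_i,\cdot)$ with all $\alpha_i\in[0,1]$ is the SVM solution if each $i$ satisfies either $y_if(x_i)=1$, or $y_if(x_i)<1$ and $\alpha_i=1$. We set $\alpha_i=1$ on the middle examples, use a common value $\alpha$ on the $n_+$ outer examples, and use another common value at the origin.

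Let $U=\tau n_+\alpha$. Let $A$ be $\tau$ times the total coefficient at the origin, and let $T$ be $\tau$ times the sum of the middle labels. Then
\[
f(x)=b+vq(x)+\tau(1-q(x)^2)\sum_{i:\,x_i=x}\alpha_iy_i,\qquad
b=U-A+T,\quad v=\tfrac13U-A+\tfrac23T .
\]
We require $f=-1$ at the origin and $f=1$ at the outer training points:
\[
\tfrac43U-2A+\tfrac53T=-1,\qquad
\big(\tfrac{10}9+\tfrac8{9n_+}\big)U-\tfrac43A+\tfrac{11}9T=1 .
\]
In probability, $T\to0$, so the solution has $U\to15/2$ and $A\to11/2$. The two common coefficients tend to $45\lambda$ and $33\lambda$, both of which lie in $(0,1)$.

Since $2/3$ is the average of $1$ and $1/3$, averaging the two constraints gives $b+\frac23v=-\frac49\tau\alpha$ exactly, whatever the value of $T$. A middle training point therefore has score $\tau(\frac59y_i-\frac49\alpha)$. Its margin lies in $(0,1)$ for large $n$. So $f$ is the SVM solution, and it makes no training error.

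Unseen middle points have the negative score $-\frac49\tau\alpha$, and unseen outer points have positive score. Up to mass $o(1)$, the category $(\X,-1)$ thus consists of the origin and the middle points. It has mass $2/3$ and mean label $-1/2$, so its calibration error is $-1/2+o(1)$. \qed

\end{document}
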